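# Where non-active functions contribute to the subdifferential of convex pointwise suprema: a zero–infinity law and optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro and Hantoute showed that the subdifferential of a supremum of convex functions is generated by the almost active functions together with weighted non-active ones. We ask at which points the latter are needed, and how far below the supremum they lie. For an arbitrary family on $\mathbb R^n$ whose supremum has a full-dimensional domain, we identify the required activity tolerance at almost every, and at a generic, exposed point of the domain. For suprema of tangent affine functions this gives a zero–infinity law: at almost every exposed point, either the classical formula with almost active functions holds or no finite tolerance suffices. Generically, the first alternative occurs. No curvature assumption is made. We characterize the convex bodies on whose whole boundary these laws hold, describe the exceptional sets on smooth strictly convex bodies, and give an application to linear semi-infinite optimization.

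**Keywords:** supremum of convex functions, non-active functions, normal cone to the domain, zero–infinity law, optimality conditions

## 1 Introduction

Let $f:=\sup_{t\in T}f_t$, where the $f_t$ are proper, lower semicontinuous (lsc) and convex. For $x\in\operatorname{dom}f$ and $\varepsilon>0$, put
$$T_\varepsilon(x):=\{t: f_t(x)\ge f(x)-\varepsilon\},\qquad A_\varepsilon(x):=\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x).$$
At a point of continuity of $f$, the functions lying well below $f$ can be ignored. Indeed, the work of Valadier [14] and Volle [15] gives
$$\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,A_\varepsilon(x).\tag{1}$$
On the boundary of the domain a normal cone has to be added [6, 8]. That cone was expressed through the data in [7] for compact index sets, and by Caro and Hantoute [4, Theorem 6] for arbitrary ones:
$$\mathrm N_{\operatorname{dom}f}(x)=\Big[\overline{\operatorname{co}}\bigcup_{t\in T}\partial_\varepsilon(\rho_{t}f_t)(x)\Big]_\infty,\qquad \rho_{t}:=\frac{\varepsilon}{\max\{2f(x)-2f_t(x)-\varepsilon,\ \varepsilon\}}.\tag{2}$$
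Thus a non-active function enters with a weight inversely proportional to its distance from activity. Sublevel sets are treated in the same spirit in [3].

These results concern one reference point at a time. They do not say *at which points the non-active functions are needed, or how small their weights are there*. We know of no earlier work on this question. We answer it in $\mathbb R^n$, when $\operatorname{dom}f$ has nonempty interior, in terms of both measure and Baire category.

The relevant quantity is the activity threshold
$$d(x):=\inf\{\varepsilon>0:\ \mathrm N_{\operatorname{dom}f}(x)=[\overline{\operatorname{co}}\,A_\varepsilon(x)]_\infty\}.$$
If $d(x)=0$, then (1) holds. If $0<d(x)<\infty$, non-active functions are needed, but weights are not. If $d(x)=\infty$, functions of arbitrarily small weight are needed. Theorems 6 and 7 compute $d$ at typical boundary points for an arbitrary family. Their content is clearest when the $f_t$ are affine functions tangent to $f$, as in a cutting-plane model. In that case:

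- at almost every exposed point of the domain, $d(x)\in\{0,+\infty\}$ (Corollary 8);
- at every exposed point outside a meagre subset of the boundary, $d(x)=0$ (Corollary 8);
- on a convex body, these laws hold over the whole boundary for all tangent families exactly when the non-exposed points form a null set, respectively a meagre set (Theorem 9);
- on a smooth strictly convex body, any dense $G_\delta$ subset of the boundary can be the set where (1) holds, and the order of the weights in (2) is optimal at all the remaining boundary points (Theorem 11).

When $f$ is the indicator of a Euclidean ball, the first statement amounts to Cassels' lemma [5, 1]: multiplying the radii of a sequence of shrinking balls by a constant changes their upper limit only by a null set. For a general domain, the balls become caps of uncontrolled eccentricity. The covering theory of Caffarelli and Gutiérrez [2] handles such sets under a doubling condition. We use instead a contraction inequality which needs no such condition, and which also applies along faces.

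Section 2 fixes the notation and proves that inequality. Section 3 computes the threshold, and Section 4 specializes to tangent families. Optimality conditions are discussed in Section 5. Section 6 constructs families with prescribed thresholds.

## 2 Notation and preliminaries

Throughout, $n\ge2$, the functions $f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, lsc and convex, and $D:=\operatorname{dom}f\ne\mathbb R^n$ has nonempty interior. We set $C:=\operatorname{cl}D$ and $\Sigma:=\operatorname{bd}C$. The symbols $[\cdot]_\infty$, $\sigma_C$, $\mathrm I_C$ and $\operatorname{ri}$ denote the recession cone, support function, indicator function and relative interior. A convex body is a compact convex set with nonempty interior. *Null* and *almost every* refer to $(n-1)$-dimensional Hausdorff measure, and *meagre* is relative to $\Sigma$.

A point $x\in\Sigma$ is *smooth* if $\mathrm N_C(x)$ is a half-line, whose unit vector we denote by $\nu(x)$. The smooth points form a dense $G_\delta$ subset $S$ of $\Sigma$ with null complement, and $\nu$ is continuous on $S$. Moreover, $C$ is the intersection of its supporting half-spaces at smooth points. For these facts see [12, Theorems 25.5 and 18.8]. For $x\in S$ we put
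$$F(x):=\{y\in C:\langle\nu(x),y-x\rangle=0\}.$$
A smooth point $x$ is exposed if and only if $F(x)=\{x\}$.

Let $x\in D$. Every nonempty set $\partial_\varepsilon f(x)$, $\varepsilon\ge0$, has recession cone $\mathrm N_D(x)=\mathrm N_C(x)$. Since $f$ is continuous somewhere, [8, Corollary 9] gives
$$\partial f(x)=\mathrm N_D(x)+\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,A_\varepsilon(x).\tag{3}$$
If $\inf_tf_t(x)>-\infty$, then (2) holds with all weights equal to $1$ [4, Corollary 8].

Let $\mathcal L$ be the set of affine functions $\ell$ such that $\ell\le f_t$ for some $t$. A sequence $(\ell_k)\subset\mathcal L$ is *steep* if $\|\nabla\ell_k\|\to\infty$. Such sequences exist, because $f=\sup\mathcal L$ is not everywhere finite. Define
$$\psi_m:=\sup\{\ell\in\mathcal L:\|\nabla\ell\|\ge m\},\qquad\psi:=\inf_{m\ge1}\psi_m.$$
The $\psi_m$ are proper, lsc, convex and at most $f$, and they decrease to $\psi$. Every steep sequence satisfies $\limsup_k\ell_k(x)\le\psi(x)$, and for each $x$ some steep sequence satisfies $\ell_k(x)\to\psi(x)$. When the $f_t$ are affine, $\psi_m$ can be computed from the $f_t$ alone.

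We need two technical lemmas.

**Lemma 1.** *Let $(\ell_k)$ be steep, and put $u_k:=\nabla\ell_k/\|\nabla\ell_k\|$.*

*(i) If $y_k\to y\in C$ and $\inf_k\ell_k(y_k)>-\infty$, then all cluster points of $(u_k)$ lie in $\mathrm N_C(y)$. In particular, $u_k\to\nu(y)$ if $y\in S$.*

*(ii) Let $x\in S\cap D$ have $F(x)$ bounded, and let $u_k\to\nu(x)$. If $z_k\in D$ and $\sup_k(f(z_k)-\ell_k(z_k))<\infty$, then $(z_k)$ is bounded and its cluster points lie in $F(x)$.*

**Proof.** (i) For $z\in D$ we have $\langle\nabla\ell_k,z-y_k\rangle\le f(z)-\ell_k(y_k)$. Divide by $\|\nabla\ell_k\|$ and pass to the limit.

(ii) Since $\ell_k(x)\le f(x)$ and $f$ has an affine minorant, there is a constant $c$ with
$$\langle u_k,z_k-x\rangle\ge-c\,(1+\|z_k-x\|)/\|\nabla\ell_k\|.$$
Hence each cluster point $z$ of $(z_k)$ satisfies $\langle\nu(x),z-x\rangle\ge0$, that is, $z\in F(x)$. If $(z_k)$ were unbounded, the same inequality would give a unit recession direction $v$ of $C$ with $\langle\nu(x),v\rangle\ge0$. Then $x+\mathbb R_+v\subset F(x)$, a contradiction. ∎

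The proof of the next lemma cuts a set into cells and contracts each cell. This is the device behind Kneser's inequality for parallel sets [9]. Monotonicity keeps the contracted cells apart, as in McCann's interpolation [11].

**Lemma 2.** *Let $e$ be a unit vector, $\pi$ the orthogonal projection onto $e^\perp$, and $|\cdot|$ Lebesgue measure on $e^\perp$. Let $\ell_1,\dots,\ell_k$ be affine functions with $\langle\nabla\ell_i,e\rangle<0$, and let $z_i$ maximize $\ell_i$ over one and the same compact set. If $K\subset\bigcup_i[\ell_i\ge r]$ is compact and $0<\kappa<1$, then*
$$Q:=\bigcup_{i}\big(\kappa\,(K\cap[\ell_i\ge r])+(1-\kappa)z_i\big)\quad\text{satisfies}\quad|\pi Q|\ge\kappa^{n-1}|\pi K|.$$

**Proof.** For $\xi\in e^\perp$ write $\ell_i(\xi+\tau e)-r=\lambda_i(h_i(\xi)-\tau)$, where $\lambda_i>0$ and $h_i$ is affine with gradient $p_i$. If $p_i=p_j$, one of the two half-spaces contains the other, and we may discard the smaller. So we assume that the $p_i$ are distinct. The open cells
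$$P_i:=\{\xi:h_i(\xi)>h_j(\xi)\text{ for all }j\ne i\}$$
are disjoint and cover almost all of $e^\perp$.

If $\xi+\tau e\in K$ and $\xi\in P_i$, then $\tau\le\max_jh_j(\xi)=h_i(\xi)$. Writing $z_i=\zeta_i+\tau_ie$, we deduce that $\pi Q$ contains the sets
$$\kappa(P_i\cap\pi K)+(1-\kappa)\zeta_i.$$
Their measures add up to $\kappa^{n-1}|\pi K|$, so it suffices to show that they are disjoint.

Let $i\neq j$. Adding $h_i(\zeta_i)-\tau_i\ge h_i(\zeta_j)-\tau_j$ to the symmetric inequality gives $\langle p_i-p_j,\zeta_i-\zeta_j\rangle\ge0$. For $\xi\in P_i$ and $\xi'\in P_j$ we also have $\langle p_i-p_j,\xi-\xi'\rangle>0$. Hence $\kappa\xi+(1-\kappa)\zeta_i\ne\kappa\xi'+(1-\kappa)\zeta_j$. ∎

## 3 Characterization of the activity threshold

**Definition 1.** The *activity threshold* at $x\in D$ is
$$d(x):=\inf\{\varepsilon>0:[\overline{\operatorname{co}}\,A_\varepsilon(x)]_\infty=\mathrm N_D(x)\},\qquad\inf\emptyset:=+\infty.$$

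The sets $A_\varepsilon(x)$ increase with $\varepsilon$ and lie in $\partial_{2\varepsilon}f(x)$. So the cones above increase with $\varepsilon$ and lie in $\mathrm N_D(x)$. In particular, $d=0$ on $\operatorname{int}D$. The next lemma explains what $d$ means for the subdifferential.

**Lemma 3.** *If $d(x)=0$, then (1) holds. If $\partial f(x)\ne\emptyset$, the converse is true, and*
$$d(x)=\inf\Big\{\varepsilon>0:\ \partial f(x)=\partial\Big(\sup_{t\in T_\varepsilon(x)}f_t\Big)(x)\Big\}.$$

**Proof.** Let $A$ be the right-hand side of (1). By (3), $A$ is empty exactly when $\partial f(x)$ is, and then (1) holds. Otherwise $[A]_\infty=\bigcap_\varepsilon[\overline{\operatorname{co}}\,A_\varepsilon(x)]_\infty$, so $A+\mathrm N_D(x)=A$ if and only if $d(x)=0$.

Now let $A\neq\emptyset$ and $g:=\sup_{t\in T_\varepsilon(x)}f_t$. Applying (3) and [4, Corollary 8] to this subfamily gives
$$\partial g(x)=\mathrm N_{\operatorname{dom}g}(x)+A,\qquad \mathrm N_{\operatorname{dom}g}(x)=[\overline{\operatorname{co}}\,A_\varepsilon(x)]_\infty.$$
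Thus $\partial g(x)=\partial f(x)$ if the two normal cones agree. The converse follows by taking recession cones. ∎

**Lemma 4.** *For every $x\in S\cap D$ we have $d(x)=f(x)-\psi(x)$.*

**Proof.** Since $\mathrm N_D(x)$ is a half-line, the equality in Definition 1 holds if and only if $A_\varepsilon(x)$ is unbounded. If $\ell\le f_t$ is affine and $\ell(x)\ge f(x)-\varepsilon$, then $t\in T_\varepsilon(x)$ and $\nabla\ell\in\partial_\varepsilon f_t(x)$. Hence $A_\varepsilon(x)$ is unbounded whenever $\varepsilon>f(x)-\psi(x)$.

Conversely, let $v_k\in\partial_\varepsilon f_{t_k}(x)$, with $t_k\in T_\varepsilon(x)$ and $\|v_k\|\to\infty$. Fix $\eta\in\,]0,1[$ and pick $w_k\in\partial_\eta f_{t_k}(x)$. Both $w_k$ and $\eta v_k+(1-\eta)w_k$ belong to $\partial_{\eta(1+\varepsilon)}f_{t_k}(x)$. The longer of the two, say $a_k$, has norm at least $\eta\|v_k\|/2$. So the functions
$$f_{t_k}(x)-\eta(1+\varepsilon)+\langle a_k,\cdot-x\rangle$$
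form a steep sequence, and $\psi(x)\ge f(x)-\varepsilon-\eta(1+\varepsilon)$. Letting $\eta\downarrow0$ gives $f(x)-\psi(x)\le\varepsilon$. ∎

We compare $d$ with two quantities in which the gap $f(x)-\ell(x)$ is replaced by the least gap anywhere,
$$\operatorname{gap}(\ell):=\inf_{y\in D}\,(f(y)-\ell(y)).$$

**Definition 2.** For $x\in S\cap D$, let
$$d_{\rm m}(x):=\inf\{\liminf_k\operatorname{gap}(\ell_k):(\ell_k)\text{ steep},\ (\ell_k(x))\text{ bounded}\},$$
$$d_{\rm c}(x):=\inf\{\liminf_k\operatorname{gap}(\ell_k):(\ell_k)\text{ steep},\ \nabla\ell_k/\|\nabla\ell_k\|\to\nu(x)\}.$$
We call $x$ *regular* if $F(x)$ is bounded and $x\in\operatorname{ri}F(x)\subset D$.

Lemmas 1(i) and 4 give $d_{\rm c}\le d_{\rm m}\le d$. If $x$ is regular, every point of $\operatorname{ri}F(x)$ has the same normal cone as $x$, and so is smooth.

The main step is to show that, for almost every $x$, steep minorants gain nothing from being evaluated at moving points.

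**Lemma 5.** *There is a null set $E\subset\Sigma$ with the following property. Let $x\notin E$ be regular, and let $(\ell_k)$ be steep with $(\ell_k(x))$ bounded. If $y_k\in C$ and $y_k\to y\in\operatorname{ri}F(x)$, then*
$$\limsup_k\ell_k(y_k)\le\psi(y).\tag{4}$$

**Proof.** We cover the exceptional points by countably many Borel sets and show that each of them is null.

**Step 1.** Fix a vector $e$ among the standard basis vectors and their opposites, rationals $\alpha<\beta$, an integer $m\ge1$, and a closed ball $Z$ with rational center and radius which meets $C$. Let $Z'$ be the concentric closed ball of double radius. Let $G$ be the set of $x\in S$ such that $\|x\|\le m$, $\langle\nu(x),e\rangle\le-1/m$, and

- (a) $\psi_m\le\alpha$ on $F(x)\cap Z'$;
- (b) for every $j$ there is $\ell\in\mathcal L$ with $\|\nabla\ell\|\ge j$, $\langle\nabla\ell,e\rangle<0$, $\ell(x)>-m$ and $\max_{C\cap Z}\ell\ge\beta$.

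Let $E$ be the union of these countably many sets $G$.

Suppose that (4) fails at a regular point $x$. Along a subsequence we have $\ell_k(y_k)\ge\beta>\alpha>\psi(y)$, for some rationals $\alpha,\beta$. Take $m$ with $\psi_m(y)<\alpha$. The convex function $\psi_m$ is finite on $\operatorname{ri}F(x)$, hence continuous relative to that set. So (a) holds for a small ball $Z$ with $y\in\operatorname{int}Z$. Choose $e$ with $\langle\nu(x),e\rangle<0$. By Lemma 1(i), $\langle\nabla\ell_k,e\rangle<0$ for large $k$. Increasing $m$ preserves (a) and yields the remaining conditions. Hence $x\in E$.

**Step 2.** Each $G$ is Borel. Indeed, (b) defines a $G_\delta$ set. Condition (a) fails when $F(x)$ meets $Z'\cap[\psi_m>\alpha]$, which is a countable union of compact sets $L$. Each set $\{x\in S:F(x)\cap L\ne\emptyset\}$ is closed in $S$, by the continuity of $\nu$.

Let $\pi$ be as in Lemma 2. If $x=\xi+\tau e$ and $x'=\xi'+\tau'e$ lie in $G$ and $\tau\ge\tau'$, then $\langle\nu(x),x'-x\rangle\le0$ gives $\tau-\tau'\le m\|\xi-\xi'\|$. So the restriction of $\pi$ to $G$ has a Lipschitz inverse. By inner regularity, it suffices to prove that $|\pi K|=0$ for every nonempty compact set $K\subset G$.

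**Step 3.** Fix such a $K$. Choose $\kappa\in\,]0,1[$ so small that
$$(1-\kappa)\beta-\kappa m>\alpha,\qquad\kappa K+(1-\kappa)Z\subset Z'.$$
Let $j\ge m$. By compactness, $K$ is covered by finitely many open half-spaces $[\ell>-m]$, with each $\ell$ as in (b). Apply Lemma 2 with $r=-m$ and with maximizers over $C\cap Z$. We obtain a compact set $Q_j\subset C$ such that
$$|\pi Q_j|\ge\kappa^{n-1}|\pi K|.\tag{5}$$
Each $q\in Q_j$ has the form $q=\kappa x+(1-\kappa)z$, where $x\in K$, $z\in C\cap Z$, and some $\ell\in\mathcal L$ satisfies
$$\|\nabla\ell\|\ge j,\qquad\langle\nabla\ell,e\rangle<0,\qquad\ell(x)\ge-m,\qquad\ell(z)\ge\beta.\tag{6}$$
In particular, $\ell(q)>\alpha$.

**Step 4.** The set $M:=Z'\cap\bigcup_{x\in K}F(x)$ is compact, because $\nu$ is continuous on $K$.

First, $\pi Q_j\cap\pi M=\emptyset$. Otherwise, some $q\in Q_j$ equals $y+\tau e$, where $y\in Z'\cap F(x')$ and $x'\in K$. From $\langle\nu(x'),q-y\rangle\le0$ we get $\tau\ge0$. With $\ell$ as in (6), this gives $\psi_m(y)\ge\ell(y)\ge\ell(q)>\alpha$, contrary to (a).

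Second, take any points $q_j=\kappa x_j+(1-\kappa)z_j\in Q_j$, with associated functions $\ell_j$. Every subsequence has a further subsequence along which $x_j\to x\in K$ and $z_j\to z\in C\cap Z$. By (6) and Lemma 1(i), the normalized gradients of the $\ell_j$ then tend to $\nu(x)$, and $\nu(x)\in\mathrm N_C(z)$. Thus $z\in F(x)$, and the limit of $q_j$ lies in $F(x)\cap Z'\subset M$. Consequently $M\neq\emptyset$ and $\eta_j:=\max_{q\in Q_j}\operatorname{dist}(q,M)\to0$.

We have shown that
$$\pi Q_j\subset\{\xi\in e^\perp:0<\operatorname{dist}(\xi,\pi M)\le\eta_j\}.$$
Since $\pi M$ is compact, the measure of the right-hand side tends to zero. Now (5) gives $|\pi K|=0$. ∎

**Theorem 6.** *For almost every regular point $x$,*
$$\inf_{y\in\operatorname{ri}F(x)}d(y)=d_{\rm m}(x).\tag{7}$$
*In particular, $d(x)=d_{\rm m}(x)$ at almost every exposed point $x$ of $C$ that belongs to $D$.*

**Remark 1** (before the proof). By a theorem of Larman [10], the union of the relative boundaries of the proper faces of a convex body is null. So, when $D$ is compact, almost every point of $\Sigma$ is regular, and (7) describes almost all of the boundary. Larman's theorem is not used elsewhere.

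**Proof.** Let $x\notin E$ be regular. To prove "$\ge$", take $y\in\operatorname{ri}F(x)$ with $d(y)<\infty$, and a steep sequence with $\ell_k(y)\to\psi(y)\in\mathbb R$. Write $y=\kappa x+(1-\kappa)y'$, where $0<\kappa<1$ and $y'\in\operatorname{ri}F(x)$. Since $\ell_k(y')\le f(y')$ and $\ell_k(x)\le f(x)$, the sequence $(\ell_k(x))$ is bounded. Hence
$$d_{\rm m}(x)\le\lim_k\,(f(y)-\ell_k(y))=d(y).$$

To prove "$\le$", let $d_{\rm m}(x)<b<\infty$. There are a steep sequence $(\ell_k)$, a number $R$ and points $z_k\in D$ such that
$$\ell_k(x)\ge f(x)-R,\qquad\ell_k(z_k)\ge f(z_k)-b.$$
By Lemma 1 we may assume that $z_k\to z\in F(x)$. For $0<\kappa<1$, the points $y_k:=\kappa x+(1-\kappa)z_k$ converge to a point $y\in\operatorname{ri}F(x)$. Convexity gives
$$\ell_k(y_k)\ge f(y_k)-\kappa R-(1-\kappa)b.$$
By Lemma 5 and the lower semicontinuity of $f$, we obtain $\psi(y)\ge f(y)-\kappa R-(1-\kappa)b$. Thus $d(y)\le\kappa R+(1-\kappa)b$, by Lemma 4. Let $\kappa\downarrow0$ and then $b\downarrow d_{\rm m}(x)$.

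The last assertion follows because a smooth exposed point in $D$ is regular, with $F(x)=\{x\}$. ∎

In the sense of category, the threshold takes the smaller value $d_{\rm c}$.

**Theorem 7.** *There is a meagre set $E'\subset\Sigma$ such that $d(x)=d_{\rm c}(x)$ at every exposed point $x$ of $C$ that belongs to $D\setminus E'$.*

**Proof.** Let $E'$ be the union of $\Sigma\setminus S$ and the boundaries, relative to $\Sigma$, of the closed sets $\Sigma\cap[\psi_m\le r]$, for $m\ge1$ and $r\in\mathbb Q$. This set is meagre.

Let $x\in D\setminus E'$ be exposed, and let $d_{\rm c}(x)<b<\infty$. Choose a steep sequence whose normalized gradients tend to $\nu(x)$, and points $z_k\in D$ with $\ell_k(z_k)\ge f(z_k)-b$. By Lemma 1(ii), $z_k\to x$. Let $\tau_k\ge0$ be the largest number such that $y_k:=z_k+\tau_k\nu(x)\in C$. Then $y_k\in\Sigma$ and $\tau_k\le\langle\nu(x),x-z_k\rangle$, so $y_k\to x$. For large $k$ we have $\ell_k(y_k)\ge\ell_k(z_k)$, whence $\liminf_k\ell_k(y_k)\ge f(x)-b$.

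Fix $m$ and a rational $r<f(x)-b$. Then $\psi_m(y_k)>r$ for large $k$. So $x$ is not an interior point of $\Sigma\cap[\psi_m\le r]$, relative to $\Sigma$. It is not a boundary point either, and therefore $\psi_m(x)>r$. This proves $\psi(x)\ge f(x)-b$, that is, $d(x)\le b$. ∎

## 4 Subdifferential of the supremum of a tangent family

We call the family *tangent* if each $f_t$ is affine and $\operatorname{gap}(f_t)=0$. Any representation of $f$ by subgradient cuts $f(y_t)+\langle a_t,\cdot-y_t\rangle$, with $a_t\in\partial f(y_t)$, is of this kind.

**Corollary 8.** *Let the family be tangent.*

*(i) At almost every exposed point $x$ of $C$ that belongs to $D$, either $d(x)=0$, so that (1) holds, or $d(x)=+\infty$. More generally, $\inf_{\operatorname{ri}F(x)}d\in\{0,+\infty\}$ for almost every regular $x$.*

*(ii) Formula (1) holds, with $d(x)=0$, at every exposed point $x$ of $C$ in $D$ outside a meagre subset of $\Sigma$.*

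**Proof.** Let $x\in S\cap D$. In a steep sequence bounded at $x$, replace each $\ell_k$ by a function $f_{t_k}\ge\ell_k$. The new sequence has the same gradients, is bounded at $x$, and has zero gaps. Hence $d_{\rm m}(x)\in\{0,+\infty\}$, and (i) follows from Theorem 6.

Since $y_k:=x+\nu(x)/k\notin C$, there are indices $t_k$ with $f_{t_k}(y_k)\ge f(x)+1$. Then $\|\nabla f_{t_k}\|\ge k$, and Lemma 1(i) gives $d_{\rm c}(x)=0$. So (ii) follows from Theorem 7. ∎

The restriction to exposed points is exactly what is needed.

**Theorem 9.** *Let $C$ be a convex body.*

*(i) Every tangent family with $\operatorname{dom}f=C$ satisfies $d\in\{0,+\infty\}$ almost everywhere on $\Sigma$ if and only if the non-exposed points of $\Sigma$ form a null set.*

*(ii) Every such family satisfies $d=0$ outside a meagre subset of $\Sigma$ if and only if the non-exposed points of $\Sigma$ form a meagre set.*

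**Proof.** Sufficiency is Corollary 8. For necessity, given $w\in\mathbb Q^n$ and rationals $\alpha<\beta$, consider the compact set
$$H:=\{x\in\Sigma:\ \langle w,x\rangle\le\alpha,\text{ and }[x,z]\subset\Sigma\text{ for some }z\text{ with }\langle w,z\rangle\ge\beta\}.$$
These countably many sets cover the smooth non-exposed points. If $x\in H\cap S$, the corresponding point $z$ lies in $F(x)$, because a supporting hyperplane at the midpoint of $[x,z]$ contains both endpoints.

If the non-exposed points are not null, choose $H$ and a compact set $K\subset H\cap S$ of positive measure. If they are not meagre, some $H$ has nonempty interior in $\Sigma$. In that case choose a compact set $K$ inside this interior, itself with nonempty interior in $\Sigma$. In both cases,
$$x\in S,\quad F(x)\cap K\ne\emptyset\quad\Longrightarrow\quad\max_{F(x)}\langle w,\cdot\rangle\ge\beta.\tag{8}$$
To see this, it suffices to find $x'\in F(x)\cap H\cap S$, since then $F(x')=F(x)$. In the first case, any point of $F(x)\cap K$ will do. In the second, take $y\in F(x)\cap K$ and $x':=\kappa x+(1-\kappa)y$ with small $\kappa>0$. This point is smooth, because every normal at $x'$ is a normal at $x$.

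Put $\ell_a:=\langle a,\cdot\rangle-\sigma_C(a)$. Take as data the zero function and all the $\ell_a$ such that $\ell_a\le\alpha-\beta$ on $K$. Let $x\in S$.

- If $F(x)\cap K=\emptyset$, then $a=\lambda\nu(x)$ is admitted for all large $\lambda$, by compactness.
- Otherwise, $a=\lambda\nu(x)+w$ is admitted for all $\lambda>0$, because (8) gives $\sigma_C(a)\ge\lambda\langle\nu(x),x\rangle+\beta$.

In both cases, the subadditivity of $\sigma_C$ gives
$$\ell_a(y)\ge\lambda\langle\nu(x),y-x\rangle+\min\{0,\ell_w(y)\}\quad\text{for all }y.$$
As $C$ is the intersection of its supporting half-spaces at smooth points, the supremum of the family is $\mathrm I_C$. The family is tangent, since $\max_C\ell_a=0$. For $x\in K\cap S$, letting $\lambda\to\infty$ gives $-\infty<\psi(x)\le\alpha-\beta$. Thus $0<d<\infty$ on $K\cap S$, which has positive measure in the first case and is not meagre in the second. ∎

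The null set in Corollary 8(i) can have full Hausdorff dimension, even for simple data.

**Example 1.** Let $k=n-1$ and $C=\{(\xi,\tau)\in\mathbb R^k\times\mathbb R:\tau\ge\|\xi\|^2\}$. Take the zero function together with
$$f_{p,q}(\xi,\tau):=q^{2/k}\big(2q\langle p,\xi\rangle-\|p\|^2-q^2\tau\big),\qquad p\in\mathbb Z^k,\ q\in\mathbb N.$$
Since $f_{p,q}(\xi,\tau)=q^{2/k}\big(q^2(\|\xi\|^2-\tau)-\|q\xi-p\|^2\big)$, this is a tangent family with supremum $\mathrm I_C$. Lemma 4 gives
$$d(\xi,\|\xi\|^2)=\liminf_{q\to\infty}\,q^{2/k}\operatorname{dist}(q\xi,\mathbb Z^k)^2.$$
By Dirichlet's theorem, $d$ is finite everywhere. Formula (1) fails exactly over the badly approximable vectors $\xi$, which form a set of Hausdorff dimension $k$ [13]. Corollary 8 recovers the classical facts that this set is null and meagre.

For $n=2$, Hurwitz's theorem says that $\max d=1/5$, attained over the golden ratio. So the functions that are $\varepsilon$-active give the correct subdifferential at every point if $\varepsilon>1/5$, but not if $\varepsilon<1/5$.

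## 5 Optimality conditions

Consider the linear semi-infinite program
$$(\mathtt{PL})\qquad\inf\ \langle c,y\rangle\quad\text{subject to}\quad\langle a_t,y\rangle\le b_t,\quad t\in T.$$
We assume that its feasible set $P\neq\mathbb R^n$ has nonempty interior, and that each constraint is binding at some feasible point. Write $s_t(x):=b_t-\langle a_t,x\rangle$ for the slacks.

The optimality conditions of [4, Section 5] treat separately the case $\inf_ts_t(x)>0$, in which no constraint is even almost binding at $x$. Let $W$ be the set of exposed points of $P$ at which this happens. Let $P_R(x)$ be the feasible set obtained by keeping only the constraints with $s_t(x)\le R$.

**Corollary 10.** *The set $W$ is meagre in $\operatorname{bd}P$. For almost every $x\in W$,*
$$x\in\operatorname{int}P_R(x)\quad\text{for all }R>0.$$
*Hence, if such an $x$ solves $(\mathtt{PL})$ with $c\neq0$, no subsystem with bounded slacks at $x$ certifies its optimality.*

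**Proof.** Take as data the zero function, the functions $-s_t$, and the functions $j^2\operatorname{dist}(\cdot,P)-j$ for $j\in\mathbb N$. Their supremum is $\mathrm I_P$, and $\operatorname{gap}(-s_t)=0$.

Let $x\in W$ be smooth, and put $\eta:=\inf_ts_t(x)>0$. An affine minorant of $j^2\operatorname{dist}(\cdot,P)-j$ has slope at most $j^2$ and value at most $-j$ at $x$. So a steep sequence bounded at $x$ eventually consists of minorants of the $-s_t$. It follows that $d(x)\ge\eta$ and $d_{\rm m}(x)\in\{0,+\infty\}$.

By Theorem 6, $d(x)=+\infty$ for almost every such $x$. For each $R$, the norms $\|a_t\|$ with $s_t(x)\le R$ are then bounded by some $L>0$. Thus $P_R(x)$ contains the ball of radius $\eta/L$ about $x$.

Finally, $x+\nu(x)/k$ violates some constraint $t_k$, which forces $\|a_{t_k}\|\ge k\eta$. Lemma 1(i) gives $d_{\rm c}(x)=0<d(x)$. By Theorem 7, $W$ is meagre. ∎

**Example 2.** The set $W$ can have full measure. Let $(y_j)$ be dense in the unit sphere, and describe the unit ball by the constraints $\lambda_j\langle y_j,y\rangle\le\lambda_j$. Choose the $\lambda_j$ so large that the spherical caps $[s_j\le1]$ have summable measures. By the Borel–Cantelli lemma, almost every point of the sphere lies in only finitely many of these caps and differs from all the $y_j$. Every such point belongs to $W$.

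## 6 Smooth and strictly convex domains

In this section, $C$ is a convex body all of whose boundary points are smooth and exposed, and $f=\mathrm I_C$. Here Lemma 3 applies at every point of $\Sigma$, so (1) holds exactly where $d=0$.

**Theorem 11.** *(i) A function $\varphi:\Sigma\to[0,+\infty]$ is the threshold on $\Sigma$ of some family with supremum $\mathrm I_C$ if and only if $[\varphi\le r]$ is a $G_\delta$ set for every real $r\ge0$.*

*(ii) A set $V\subset\Sigma$ is the set of boundary points where (1) holds, for some tangent family with supremum $\mathrm I_C$, if and only if $V$ is a dense $G_\delta$ set.*

*(iii) Let $V$ be a dense $G_\delta$ set, and let $\omega:[0,\infty[\,\to\,]0,1]$ be nonincreasing with $r\omega(r)\to0$ as $r\to\infty$. The family in (ii) can be chosen so that, at every $x\in\Sigma\setminus V$, we have $d(x)=+\infty$ and (2) fails when $\rho_t$ is replaced by $\omega(f(x)-f_t(x))$.*

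**Proof.** By Lemma 4,
$$\Sigma\cap[d\le r]=\Sigma\cap\bigcap_{m,j\ge1}[\psi_m>-r-1/j],$$
which is a $G_\delta$ set. Together with Corollary 8(ii), this proves necessity in (i) and (ii).

**Step 1.** We construct the building blocks. Fix $\omega$ as in (iii). By compactness, there are numbers $\gamma_j>0$ such that $\langle\nu(y),y-x\rangle\ge\gamma_j$ whenever $x,y\in\Sigma$ and $\|x-y\|\ge1/j$. Choose $\lambda_j\ge j$ so large that
$$\lambda_j\gamma_j\ge j,\qquad\lambda_j\,\omega(\lambda_j\gamma_j)\le1.$$
Let $U$ be open in $\Sigma$, let $k\ge1$, and let $y\in U$. Let $j$ be the least integer $j\ge k$ with $\operatorname{dist}(y,\Sigma\setminus U)\ge2/j$, the distance to the empty set being $+\infty$. Put
$$\ell=\ell_{U,k,y}:=\lambda_j\langle\nu(y),\cdot-y\rangle.$$
This function is nonpositive on $C$, vanishes at $y$, and has slope at least $k$. Call it *close* to $x\in\Sigma$ if $\|x-y\|<1/j$. If it is not close to $x$, then
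$$\ell(x)\le-j,\qquad\omega(-\ell(x))\,\|\nabla\ell\|\le1.\tag{9}$$
If it is close to $x$, then
$$x\in U,\qquad j\le\max\{k,\ 5/\operatorname{dist}(x,\Sigma\setminus U)\}.\tag{10}$$
Indeed, if $j>k$, minimality gives $\operatorname{dist}(y,\Sigma\setminus U)<2/(j-1)\le4/j$.

**Step 2.** We prove (iii), and with it sufficiency in (ii). Write $V=\bigcap_kU_k$ with decreasing open sets $U_k$. Take the zero function and all the $\ell_{U_k,k,y}$, for $k\ge1$ and $y\in U_k$.

If $z\notin C$, the density of $V$ and the continuity of $\nu$ provide $y\in V$ with $\langle\nu(y),z-y\rangle>0$. Then $\ell_{U_k,k,y}(z)\to+\infty$. So the family has supremum $\mathrm I_C$, and it is tangent. For $x\in V$, the steep sequence $(\ell_{U_k,k,x})$ shows that $d(x)=0$.

A point $x\in\Sigma\setminus V$ lies in only finitely many $U_k$. By (10), the functions close to $x$ have bounded slopes. Together with (9), this gives
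$$\sup_t\,\omega(-f_t(x))\,\|\nabla f_t\|<\infty.$$
Hence the right-hand side of (2), with these weights, is $\{0\}$. Also, each $A_\varepsilon(x)$ is bounded, because $\omega(-f_t(x))\ge\omega(\varepsilon)$ on $T_\varepsilon(x)$. So $d(x)=+\infty$.

**Step 3.** We prove sufficiency in (i). Enumerate the positive rationals as $(r_i)$, and write $[\varphi\le r_i]=\bigcap_kO_{i,k}$, with open sets decreasing in $k$. For $k\ge i$, put
$$U_{i,k}:=\bigcap\{O_{h,k}:h\le k,\ r_h\ge r_i\}\supset[\varphi\le r_i].$$
Take as data:

- the zero function;
- the functions $\ell_{U_{i,k},k,y}-r_i$, for $k\ge i$ and $y\in U_{i,k}$;
- the functions $j^2\langle\nu(y),\cdot-y\rangle-j$, for $j\ge1$ and $y\in\Sigma$.

Their supremum is $\mathrm I_C$. If $\varphi(x)\le r_i$, choosing $y=x$ and letting $k\to\infty$ gives $d(x)\le r_i$.

Suppose that $\varphi(x)>r_h$. There is $k_0\ge h$ such that $x\notin O_{h,k}$ for all $k\ge k_0$. Consider the data functions whose value at $x$ exceeds $-r_h$. Those of the third kind have $j<r_h$. By (9), so do those of the second kind that are not close to $x$. The close ones satisfy $r_i<r_h$ and $x\in U_{i,k}$, which forces $i\le k<k_0$, and then (10) bounds $j$. All these functions therefore have bounded slopes, and $d(x)\ge r_h$. We conclude that $d=\varphi$ on $\Sigma$. ∎

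**Remark 2.** Every measurable subset of $\Sigma$ agrees, up to a null set, with a dense $G_\delta$ set. So the zero–infinity law is the only almost-everywhere restriction on the thresholds of tangent families with supremum $\mathrm I_C$. Taking $V$ null gives a family for which non-active functions are superfluous generically, while almost everywhere they are needed and the weight profile $\omega$ is too small.

## 7 Concluding remarks

For arbitrary convex data in $\mathbb R^n$, the activity tolerance required at a typical exposed point is governed by the least gaps of steep minorants, rather than by their gaps at that point. For tangent data, the intermediate regime $0<d<\infty$ is therefore negligible among exposed points, in both measure and category. Almost everywhere among those points, either the classical formula suffices or the normal cone in (2) is generated by functions whose weights tend to zero.

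The measure argument is finite-dimensional. We have not characterized the possible values of $d$ on the exceptional null set of a tangent family; Example 1 shows that they can depend on fine arithmetic.
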